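# Simulated Annealing: Sharp polynomial-time guarantees for nonconvex optimization on a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for simulated annealing usually require the chain to approach equilibrium, which on hard problems can take exponential time. We prove guarantees that need no such convergence and hold after a number of steps polynomial in the dimension $N$. For *every* quadratic criterion on $[-1,1]^N$ with range $[0,1]$, standard Metropolis annealing reaches expected value at least $c/\log N$. This order is exact: on some criteria no cooling schedule improves it within $e^{c\sqrt N}$ steps. We then show that annealing $O(\log N)$ copies of the variables, coupled by a reference density that does not depend on the criterion, removes the logarithm. For positive semidefinite forms this chain attains every approximation ratio below $2/\pi$, and it is NP-hard to do better. The algorithms use only values of the criterion. The guarantees extend to non-quadratic criteria whose curvature is bounded below by an unknown seminorm.

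---

Simulated annealing [1] searches for a maximizer of a criterion $U$ by running a Metropolis chain while lowering its temperature. It is used mainly on problems with many variables and many local optimizers. The basic question about the method is how good a solution it returns in an affordable number of steps.

Lecchini-Visintini, Lygeros and Maciejowski [2] gave an answer for continuous domains that applies to any bounded criterion. They showed that the equilibrium distribution at a suitable positive temperature is concentrated on approximate global optimizers. The chain inherits this property once it is close to equilibrium in total variation. They did not quantify the time this takes, and they closed with the expectation that such algorithms are at least as efficient as uniform sampling. Polynomial bounds are known for maximizing concave or nearly concave criteria [3, 4]. For the hard problems that motivate annealing, equilibrium is out of reach.

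The simplest hard problem on a continuous domain is the maximization of a quadratic function over a box. It contains Max-Cut and the ground-state problem of every Ising model. Local search and uniform sampling can miss its optimum by a factor polynomial in the dimension. Semidefinite programming obtains a constant fraction of the range [5, 6], and a constant ratio for bilinear forms [7]. For positive semidefinite forms it obtains the ratio $2/\pi$ [5], and every larger constant is NP-hard to achieve [8].

In this paper we determine what annealing achieves on this problem. For the standard algorithm we find the worst-case performance up to a constant factor. For annealing with a suitable fixed reference density we obtain the optimal ratio $2/\pi$. To our knowledge, no guarantee comparable with semidefinite programming has been published for annealing on this problem. The polynomials in our bounds have large degree, and we have not tried to reduce it.

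In *Simulated annealing* we describe the algorithm and the criteria. In *Convergence* we explain what replaces convergence to equilibrium and discuss the closest earlier work. The results are stated in *Finite-time guarantees* and summarized in *Conclusions*. All proofs are in the appendices.

## 1 Simulated annealing

Let $H$ and $\Psi$ be $C^2$ functions on $[-1,1]^n$. The function $H$ is to be maximized, and $\mu(d\theta)\propto e^{-\Psi(\theta)}d\theta$ is the *reference distribution*. The equilibrium distribution at temperature $T>0$ is
$$
\pi_T(d\theta)\propto e^{F_T(\theta)}d\theta,\qquad F_T=H/T-\Psi .
$$
A *sweep* at temperature $T$ visits the coordinates $1,\dots,n$ in turn. At each visit it forms a proposal $\theta'$ by redrawing that coordinate uniformly in $[-1,1]$, and accepts it with probability $\min\{1,e^{F_T(\theta')-F_T(\theta)}\}$.

The algorithm performs sweeps at temperatures $T_1,\dots,T_k$ fixed in advance. We write $\boldsymbol\theta_t$ for the state after $t$ sweeps and $\nu_t$ for its law. The *linear schedule* is
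$$
T_t=T_{\max}-th,\qquad h=(T_{\max}-T_{\min})/k .
$$
We write $\nu(f)=\int f\,d\nu$, and $D(\nu|\mu)$ for relative entropy. The letters $c$ and $C$ denote positive absolute constants.

### 1.1 Our setting

The domain is $\Theta=[-1,1]^N$ with $N\ge2$. The criterion $U:\Theta\to[0,1]$ is $C^2$, with first and second partial derivatives bounded by $M\ge1$. Its mean under the uniform distribution is $\bar U$. By *standard annealing* we mean the case $n=N$, $H=U$, $\Psi=0$, started from the uniform distribution.

We consider two classes of criteria. Each comes with a function $q$ on $\mathbb R^N$.

* **Convex criteria.** Here $q$ is the square of a seminorm, and $\nabla^2U(\theta)[v,v]\ge q(v)$ for all $\theta$ and $v$.
* **Quadratic criteria.** Here $\nabla^2U$ is a constant matrix $A$ of any signature, and $q(v)=v^{\mathsf T}Av$.

We are maximizing, so both classes contain NP-hard problems. Define
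$$
\Gamma=\max_{u\in\Theta}q(u),\qquad \|A\|=\max_{x,y\in\Theta}x^{\mathsf T}Ay .
$$
Taylor's formula gives
$$
U(u)+U(-u)-2U(0)\ge q(u),\qquad u\in\Theta, \tag{1}
$$
with equality for quadratic criteria. Hence $0\le\Gamma\le2$. For quadratic criteria, (1) and the identity $x^{\mathsf T}Ay=q(\frac{x+y}2)-q(\frac{x-y}2)$ give $\Gamma\le\|A\|\le2$. By this and Markov's inequality for polynomials, one can then take $M=2$.

*Remark 1:* The algorithms are not given $q$, and the seminorm need not be Euclidean. For example, let $p=p_0+B\theta$ be a probability vector with entries bounded away from zero. By Cauchy–Schwarz, the Hessian of $\sum_jp_j\log p_j$ in the direction $v$ is at least $\|Bv\|_1^2$.

## 2 Convergence

At a polynomially small temperature, $\pi_T$ is concentrated on near-maximizers. A polynomial bound on the time needed to approach it, valid for all quadratic criteria, would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Our analysis has to apply to a chain that stays far from equilibrium.

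A weaker kind of convergence always takes place. Relative entropy cannot decrease quickly for long, so at most times the law of the chain is almost unchanged by an update. Balasubramanian et al. [9] used this principle for Langevin algorithms. Liu, Mohanty, Raghavendra, Rajaraman and Wu [10] developed it into a theory of *locally stationary distributions* at a fixed temperature, with applications to triangle-free graphs and planted models. Theirs is the closest earlier work, and we take the principle from it. Huang et al. [11] ask for guarantees on annealing beyond the regime in which it samples. Chen et al. [12] prove lower bounds for annealing on independent sets and note how few approximation results are available.

We add two steps. First, a locally stationary law satisfies a *second-order* condition, which says that it cannot rest where the criterion curves upward strongly in a direction that is free to move. On a box, the only way to block such directions is to press many coordinates against the boundary, and this costs entropy. Second, entropy paid at one temperature is converted into value as the temperature falls. The final value thus collects a contribution from every temperature, whichever basin the chain enters.

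*Remark 2:* Zhang, Liang and Charikar [13] use vector fields to show that Langevin dynamics reaches approximate local optimizers. For spins that are unit vectors of large dimension, all local maximizers of a quadratic form are nearly optimal [14, 15]. On the box, local optimality is not enough. Let $\sigma$ be a sign vector with zero sum. The criterion $(N^{-1}\sum_i\theta_i)^2+5N^{-2}\sum_i\sigma_i\theta_i$ has a strict local maximum of value $5/N$ at $\sigma$, whereas its maximum is at least $1$.

## 3 Finite-time guarantees

Fix a $C^2$ function $\varphi$ on $[-1,1]$ with $\varphi(\pm1)=0$. For $v\in[-1,1]^n$, let $X(\theta)$ be the vector with coordinates $v_i\varphi(\theta_i)$. It is the direction $v$, damped near the boundary.

**Definition 1.** *A probability distribution $\nu$ is* stable *at temperature $T$ if, for every $v\in[-1,1]^n$,*
$$
\nu\big(\nabla^2F_T[X,X]\big)\le\nu\Big(\sum_iv_i^2\varphi'(\theta_i)^2\Big)+1 . \tag{2}
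$$
*The* cost of stability *$\kappa(T)$ is the infimum of $D(\nu|\mu)$ over all such $\nu$.*

Our first result holds for any $C^2$ criterion. It says that annealing gains at least the integral of $\kappa$ over the temperatures it visits.

**Theorem 1.** *Let $\Lambda\ge1$ bound $|\varphi|$, $|\varphi'|$, $|\varphi''|$ and the absolute values of the first and second partial derivatives of $F_T$ for $T\in[T_{\min},T_{\max}]$. Let $K\ge1$ and $D(\nu_0|\mu)<\infty$. If the linear schedule has $k\ge5000\,n^5\Lambda^9K\,T_{\max}/T_{\min}$ sweeps, then*
$$
\mathbb E\,H(\boldsymbol\theta_k)\ \ge\ \nu_0(H)-T_{\max}D(\nu_0|\mu)+h\sum_{t=1}^k\min\{\kappa(T_t),K\}.
$$

*Proof.* See Appendix A.

A lower bound on $\kappa$ now gives a comparison with the global optimum.

**Theorem 2.** *For $\epsilon\in(0,1]$ there is a linear schedule, depending only on $N,M,\epsilon$ and with $k$ polynomial in $N,M,1/\epsilon$, for which standard annealing has the following properties.*

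*(a) For every convex criterion with $\Gamma\ge\epsilon$,*
$$\mathbb E\,U(\boldsymbol\theta_k)\ge\bar U+c\,\Gamma/\log N .$$

*(b) With $\epsilon=1/2$ and $M=2$, for every quadratic criterion with minimum $0$ and maximum $1$,*
$$\mathbb E\,U(\boldsymbol\theta_k)\ge c/\log N .$$

*Proof.* See Appendix B.

*Remark 3:* Since $U\le1$, one run in case (b) reaches the value $c/(2\log N)$ with probability at least $c/(2\log N)$. The best of $O(\log N\log(1/p))$ runs reaches it with confidence $1-p$. In the terms of [2], that point is an approximate global optimizer with value imprecision $1-c/(2\log N)$ and residual domain zero. On $U=(N^{-1}\sum_i\theta_i)^2$, uniform sampling needs $e^{\Omega(N/\log N)}$ points to reach the same value, by Hoeffding's inequality. For this guarantee, the worst-case advantage of annealing over uniform sampling is therefore almost exponential.

The logarithm cannot be removed by slower cooling, by quenching or by reheating.

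**Theorem 3.** *For every large $N$ there is a convex quadratic criterion with minimum $0$ and maximum $1$ that has the following property. For any sequence of positive temperatures, with probability at least $1-e^{-c\sqrt N}$, every state visited by standard annealing in its first $e^{c\sqrt N}$ sweeps has $U\le C/\log N$.*

*Proof.* See Appendix C.

In this example, different groups of coordinates reach the boundary at different temperatures. They are never free at the same time to move together. We now choose a reference distribution that keeps all coordinates equally free.

Let $\Phi$ be the standard normal distribution function, and let
$$
\chi(t)=2\,\Phi'\!\big(\Phi^{-1}(\tfrac{1+t}2)\big),\qquad -1<t<1 .
$$
Given a small $\eta>0$, choose $a\in(0,1)$ with $\chi(a)=\eta$, and put
$$
\varphi(t)=\chi(at)-\eta,\qquad\varphi_0=\varphi(0)=\sqrt{2/\pi}-\eta .
$$
The other parameters are
$$
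\lambda=\frac{\log N}\eta,\quad R=\Big\lceil\frac\lambda\eta\Big\rceil,\quad n=RN,\quad\rho=\frac\eta{MN},\quad W=\frac n\eta\Big(\frac2{\eta^2}+\log\frac1\rho\Big).
$$
The state consists of $R$ copies $\theta^1,\dots,\theta^R\in\Theta$. Define
$$
H=\frac1R\sum_rU(\theta^r),\qquad \ell_i=\frac1R\sum_r\big(\varphi_0-\varphi(\theta^r_i)\big),\qquad\psi=\frac1\lambda\log\Big(\frac1N\sum_ie^{\lambda\ell_i}\Big).
$$
The quantity $\ell_i$ measures how far coordinate $i$ has moved toward the boundary, and $\psi$ is a smoothed maximum of these quantities.

*Balanced annealing* is the algorithm of Section 1 with $\Psi=W\psi$, started uniformly on $[-\rho,\rho]^n$ and cooled linearly from $2/W$ to $\eta/W$. It returns the best of the $R$ final copies, denoted $\hat{\boldsymbol\theta}$. The criterion enters only through its values in the acceptance test.

**Theorem 4.** *Let $\epsilon\in(0,1]$ and $\eta=c\epsilon$. After a number of sweeps polynomial in $N,M,1/\epsilon$, balanced annealing has the following properties.*

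*(a) For every convex criterion,*
$$\mathbb E\,U(\hat{\boldsymbol\theta})\ge U(0)+\frac\Gamma\pi-\epsilon .$$
*In particular, if $U$ is a positive semidefinite quadratic form, then*
$$\mathbb E\,U(\hat{\boldsymbol\theta})\ge\frac2\pi\max_\Theta U-\epsilon .$$

*(b) For every quadratic criterion with $A\ne0$,*
$$\mathbb E\,U(\hat{\boldsymbol\theta})\ge U(0)+\frac{\Gamma^2}{4\pi\|A\|}-\epsilon .$$

*Proof.* See Appendix D.

A positive semidefinite form $\frac12\theta^{\mathsf T}A\theta$, scaled so that $\sum|A_{ij}|=2$, has its maximum in $[1/N,1]$. The error in (a) can therefore be made relative in polynomial time. By [8], no randomized polynomial-time algorithm has a constant ratio larger than $2/\pi$ on these forms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For a bilinear criterion $\frac12+x^{\mathsf T}By$ we have $\Gamma=\|A\|=2\max x^{\mathsf T}By$. Part (b) then gives the ratio $1/(2\pi)$ for the Grothendieck problem of [7]. For a quadratic criterion with range $[0,1]$, (1) gives $\Gamma\ge1-2U(0)$, so the bound in (b) is at least $1/(8\pi)-\epsilon$. These last two constants are smaller than those of semidefinite programming.

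*Remark 4:* Annealing of coupled copies appears in [16], where the copies attract one another. The function $\chi$ is a rescaled Gaussian isoperimetric profile. Eldan and Naor [17] use it as the speed of a diffusion that rounds a given semidefinite solution. No relaxation is solved here.

## 4 Conclusions

Annealing has global guarantees in polynomial time on problems where it cannot reach equilibrium. On quadratic criteria over a box, the standard algorithm obtains a fraction $\Theta(1/\log N)$ of the range in the worst case. The schedule cannot improve this order, but the reference distribution can. One fixed choice gives a constant fraction, and makes annealing an optimal approximation algorithm for positive semidefinite forms.

Theorem 1 is not restricted to these classes. For any smooth criterion, it reduces a finite-time guarantee to a lower bound on the relative entropy of stable distributions, a question in which the dynamics no longer appears.

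## A Proof of Theorem 1

We first show that a sweep which dissipates little entropy starts from a stable law. Fix $T\in[T_{\min},T_{\max}]$, and write $F=F_T$ and $\pi=\pi_T$. Let $P_i$ be the Metropolis update of coordinate $i$. Let $E_i$ be the kernel that redraws this coordinate from its conditional law under $\pi$. Both kernels preserve $\pi$, and $E_iP_i=E_i$.

Let $p$ be the conditional density of coordinate $i$ given the others. Since $\log p$ is $\Lambda$-Lipschitz,
$$
1\ge\max p\int_0^1e^{-\Lambda s}ds\ge\frac{\max p}{2\Lambda}.
$$
Accepted moves from $s$ to $s'$ have density $\frac12\min\{1,p(s')/p(s)\}\ge p(s')/(4\Lambda)$. This is the usual minorization of an independence sampler [18]. Hence $P_i=\gamma E_i+(1-\gamma)P_i'$, where $\gamma=1/(4\Lambda)$ and $P_i'$ is a Markov kernel preserving $\pi$.

Let $\omega_0=\nu$ and $\omega_i=\omega_{i-1}P_i$. Put
$$
\Delta=D(\omega_0|\pi)-D(\omega_n|\pi),\qquad\delta_i=\|\omega_{i-1}-\omega_{i-1}E_i\|_1 .
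$$
The chain rule gives $D(\omega|\pi)=D(\omega E_i|\pi)+D(\omega|\omega E_i)$. By convexity, data processing and Pinsker's inequality,
$$
\Delta\ge\gamma\sum_iD(\omega_{i-1}|\omega_{i-1}E_i)\ge\frac1{8\Lambda}\sum_i\delta_i^2 .
$$
Since $E_iP_i=E_i$, we have $\|\omega_i-\omega_{i-1}\|_1\le2\delta_i$. Therefore, for each $i$,
$$
\|\nu-\nu E_i\|_1\le\delta_i+2\|\nu-\omega_{i-1}\|_1\le4\sum_j\delta_j\le4\sqrt{8n\Lambda\Delta}. \tag{3}
$$

The next computation is a form of the classical identity between Fisher information and the expected Hessian. Fix $v\in[-1,1]^n$ and define
$$
a_i=v_i\varphi'(\theta_i),\quad b_i=X_i\,\partial_iF,\quad S=\sum_j(a_j+b_j),\quad f_i=e^{-F}\partial_i\big(e^FX_i(S-a_i)\big).
$$
Because $X_i$ vanishes at $\theta_i=\pm1$, we have $E_if_i=0$. Differentiation gives
$$
f_i=(a_i+b_i)(S-a_i)+a_ib_i+X_i\sum_jX_j\,\partial_{ij}F .
$$
It follows that $|f_i|\le6n\Lambda^4$ and
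$$
\sum_if_i=S^2-\sum_ia_i^2+\nabla^2F[X,X].
$$
We discard $S^2$ and apply (3) to $\nu(f_i)=(\nu-\nu E_i)(f_i)$. This gives
$$
\nu\big(\nabla^2F[X,X]\big)-\nu\Big(\sum_ia_i^2\Big)\le24n^2\Lambda^4\sqrt{8n\Lambda\Delta}=\sqrt{4608\,n^5\Lambda^9\Delta}.
$$
Thus $\nu$ is stable whenever $\Delta\le\Delta_*:=(5000\,n^5\Lambda^9)^{-1}$.

In the second part of the proof we follow the free energy
$$G_t=\nu_t(H)-T_tD(\nu_t|\mu),\qquad T_0=T_{\max}.$$
Let $\Delta_t\ge0$ be the value of $\Delta$ for sweep $t$. The quantity $\nu(H)-TD(\nu|\mu)+TD(\nu|\pi_T)$ does not depend on $\nu$. Hence
$$
G_t-G_{t-1}=h\,D(\nu_{t-1}|\mu)+T_t\Delta_t .
$$
Both terms are nonnegative. If $\Delta_t\le\Delta_*$, then $\nu_{t-1}$ is stable at $T_t$, and the first term is at least $h\kappa(T_t)$. Otherwise the second term is at least $T_{\min}\Delta_*$, which is at least $hK$ by the choice of $k$. Summing over $t$ and using $\nu_k(H)\ge G_k$ proves the theorem. $\square$

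## B Proof of Theorem 2

We treat both classes together and assume for now that $\Gamma\ge\epsilon$. Put $m=0$ in the convex case and $m=2U(0)$ in the quadratic case. In both cases $q\ge-m$ on $\Theta$.

Let $L$ be the least odd positive integer with $2^L\ge54N(L+1)$. Then $L=O(\log N)$. We apply Theorem 1 with
$$
\varphi(t)=1-t^2,\quad T_{\max}=1,\quad T_{\min}=\epsilon\,2^{-L-2},\quad\Lambda=M/T_{\min},\quad K=N .
$$
The required number of sweeps is polynomial, and $h\le T_{\min}$. Since $\nu_0=\mu$,
$$
V:=\mathbb E\,U(\boldsymbol\theta_k)-\bar U\ \ge\ h\sum_t\min\{\kappa(T_t),N\}\ \ge\ 0. \tag{4}
$$

*Step 1: removing negative curvature.* Let $r_-(T)$ be the least size of a set $I$ of coordinates such that $q(x)+T\|x\|_2^2$ is convex on $\{x:x_I=0\}$. This function is nonincreasing, and it is zero in the convex case.

In the quadratic case, let
$$g(T)=\max_{x\in\Theta}\big(-q(x)-T\|x\|_2^2\big)\in[0,m],$$
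and let $x$ be a maximizer. The second-order condition at $x$ shows that $I=\{i:|x_i|=1\}$ is admissible. Hence
$$
T\,r_-(T)\le T\|x\|_2^2\le2\big(g(T/2)-g(T)\big).
$$
We sum this over $T=2^j$, $j\in\mathbb Z$. By monotonicity of $r_-$ and $h\le T_{\min}$,
$$
h\sum_tr_-(T_t)\le\int_0^\infty r_-(T)\,dT\le2m. \tag{5}
$$

*Step 2: stability costs entropy.* Let $r(T)$ be the least size of a set $I$ such that
$$
q(u)\le54\,T\,|\mathrm{supp}\,u|\quad\text{for all }u\in\Theta\text{ with }u_I=0. \tag{6}
$$
This function is nonincreasing and at most $N$.

Let $\nu$ be stable at $T$, and put $d_i=\nu(\varphi(\theta_i))$. Call $i$ *frozen* if $d_i<1/3$. The function $\varphi$ takes values in $[0,1]$ and has uniform mean $2/3$. By Pinsker's inequality, the marginal of a frozen coordinate has relative entropy at least $2/9$. Since $\mu$ is a product measure, $D(\nu|\mu)$ is at least the sum of the marginal relative entropies. So at most $\frac92D(\nu|\mu)$ coordinates are frozen.

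Let $I$ be the union of the frozen coordinates and a set attaining $r_-(T)$. Let $u\in\Theta$ vanish on $I$ and have support of size $s\ge1$. Put $v_i=u_i/(3d_i)$ off $I$ and $v_i=0$ on $I$. Then $v\in\Theta$, $\nu(X)=u/3$ and $\|X\|_2^2\le s$. Jensen's inequality for $q+T\|\cdot\|_2^2$, followed by (2), gives
$$
q(u)/9-Ts\le\nu(q(X))\le T(4s+1)\le5Ts .
$$
So (6) holds for $I$, and therefore
$$r(T)\le\tfrac92\min\{\kappa(T),N\}+r_-(T).$$
With (4) and (5), this yields
$$
\int_{T_{\min}}^1r(T)\,dT\le h\sum_tr(T_t)\le\tfrac92V+2m. \tag{7}
$$

*Step 3: summing over temperatures.* Let $S_j=\Gamma2^{-j-1}$ for $0\le j\le L$, so that $S_0\le1$ and $S_L/2\ge T_{\min}$. Let $I_j$ attain $r(S_j)$. The set $I_0$ is empty, because $q\le\Gamma$ on $\Theta$.

Take $u\in\Theta$ with $q(u)=\Gamma$. For $1\le j\le L$, let $u^{(j)}$ be its restriction to $I_j\setminus(I_0\cup\dots\cup I_{j-1})$. Let $u^{(L+1)}$ be its restriction to the remaining coordinates. Each $u^{(j)}$ vanishes on $I_{j-1}$. By (6),
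$$
q(u^{(j)})\le54S_{j-1}r(S_j)\le216\int_{S_j/2}^{S_j}r(T)\,dT\quad(j\le L),\qquad q(u^{(L+1)})\le54S_LN\le\frac\Gamma{2(L+1)} .
$$

We claim that
$$
q(u)\le(L+1)\Big(\sum_jq(u^{(j)})+m\Big). \tag{8}
$$
In the convex case this follows from the triangle and Cauchy–Schwarz inequalities. In the quadratic case, choose signs $\sigma_1,\dots,\sigma_{L+1}$ uniformly subject to $\sum_j\sigma_j=0$. Distinct signs have correlation $-1/L$. Since $\sum_j\sigma_ju^{(j)}\in\Theta$,
$$
-m\le\mathbb E\,q\Big(\sum_j\sigma_ju^{(j)}\Big)=\sum_jq(u^{(j)})-\frac1L\Big(q(u)-\sum_jq(u^{(j)})\Big),
$$
which implies (8). Combining (7), (8) and the bounds on $q(u^{(j)})$, we obtain
$$
\Gamma\le2(L+1)(972\,V+433\,m). \tag{9}
$$
With $m=0$, this proves (a).

For (b), averaging $q\ge-m$ over the vertices of $\Theta$ gives $\operatorname{tr}A\ge-m$. Hence $\bar U=U(0)+\operatorname{tr}A/6\ge m/3$. If $m>1/2$, then (4), which does not use $\Gamma\ge\epsilon$, gives $\mathbb E\,U(\boldsymbol\theta_k)\ge1/6$. Otherwise (1), applied at a maximizer of $U$, gives $\Gamma\ge1-m\ge1/2$. Then (9) gives $1/2\le C(V+\bar U)\log N$. $\square$

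## C Proof of Theorem 3

Let $L=\lfloor(\log_2N-1)/2\rfloor$ and $n_j=2^{L+j}$. Then $n_1+\dots+n_L\le N$ and $n_1\ge\sqrt{N/2}$. Divide the first coordinates into consecutive blocks of sizes $n_1,\dots,n_L$. The criterion will not depend on the other coordinates. For $i$ in block $j$, put $a_i=1/n_j$, $\sigma_i=(-1)^i$ and $y_i=\sigma_i\theta_i$. Define
$$
s=\sum_ia_i\theta_i,\qquad\tilde U=\frac{s^2}2+6\sum_ia_iy_i .
$$
The minimum of $\tilde U$ is $-6L$, and its maximum is at least $L^2/2$. Let $U$ be its affine rescaling to the range $[0,1]$. On $\{|s|\le3/2\}$ we have
$$U\le\frac{12L+2}{L^2/2}\le\frac{28}L .$$
It suffices to show that the chain stays in this set. Rescaling the criterion only rescales the temperatures, so we work with $\tilde U$.

Consider the following update of $y\in[-1,1]$ with *field* $f\ge0$. Draw $y'$ uniformly in $[-1,1]$ and $\xi$ uniformly in $[0,1]$, and move to $y'$ if $\xi\le e^{-f(y-y')_+}$. For fixed $(y',\xi)$, the result is nondecreasing in $y$ and in $f$. Indeed, if the copy with the larger state and field accepts, so does the other. If it rejects, then $y'$ lies below its state, and the order is again preserved.

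Suppose that $|s|\le3/2$ and that coordinate $i$ in block $j$ is updated in sweep $t$. The proposal changes $\tilde U$ by
$$(y'-y_i)(6+\sigma_i\bar s)/n_j,$$
where $\bar s$ is the average of the current and proposed values of $s$. For large $N$ we have $|\bar s|\le2$. The update is thus of the form above, with a field between $8/(n_{j+1}T_t)$ and $8/(n_jT_t)$.

Say that a chain on $[-1,1]$ has *type $j$* if it starts uniformly and its $t$-th update has field $8/(n_jT_t)$. For $i$ in block $j$, construct chains $y_i^+$ of type $j$ and $y_i^-$ of type $j+1$, using the same initial value and the same draws as $y_i$. These chains are independent for different $i$. Up to and including the first update after which $|s|>3/2$, we have $y_i^-\le y_i\le y_i^+$. During this time $s\le Z_+$ and $-s\le Z_-$, where
$$
Z_\pm=\sum_{i:\,\sigma_i=\pm1}a_iy_i^+-\sum_{i:\,\sigma_i=\mp1}a_iy_i^- .
$$

Let $m_j(t)$ be the mean of a chain of type $j$ after $t$ updates. Monotonicity, including comparison with field zero, gives
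$$1\ge m_1(t)\ge\dots\ge m_{L+1}(t)\ge0 .$$
Group the coordinates into consecutive pairs. A pair in block $j$ whose members have both been updated $t$ times contributes $(m_j(t)-m_{j+1}(t))/n_j\ge0$ to $\mathbb EZ_\pm$. For fixed $t$, the sum of these quantities over all pairs telescopes to
$$\tfrac12\big(m_1(t)-m_{L+1}(t)\big)\le\tfrac12 .$$
During sweep $t$, every pair but at most one has both members updated $t-1$ times or both updated $t$ times. The exceptional pair contributes at most $1/n_1$. Hence $\mathbb EZ_\pm\le1+1/n_1\le5/4$ at every moment.

Since $\sum_i(2a_i)^2\le8/n_1$, Hoeffding's inequality gives $\mathbb P(Z_\pm>3/2)\le e^{-n_1/64}$. The probability that $|s|$ exceeds $3/2$ within $k$ sweeps is therefore at most $2(kN+1)e^{-n_1/64}$. The theorem follows. $\square$

## D Proof of Theorem 4

We take $\eta\le1/20$. With $z=\Phi^{-1}((1+t)/2)$ we have $dt/dz=\chi$. Hence $\chi'=-z$ and $\chi''=-1/\chi$, and also $|\chi\chi'|=2|z|\Phi'(z)\le1$. It follows that $\varphi(\pm1)=0$ and
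$$
0\le\varphi\le\varphi_0,\qquad0\le-\varphi\varphi''\le1,\qquad|\varphi\varphi'|\le1,\qquad|\varphi'|,|\varphi''|\le1/\eta. \tag{10}
$$
Let $w_i=e^{\lambda\ell_i}/\sum_je^{\lambda\ell_j}$. Then
$$
0\le\psi\le\max_i\ell_i\le\psi+\eta,\qquad\sum_iw_i\ell_i-\psi=\frac1\lambda\sum_iw_i\log(Nw_i)\ge0. \tag{11}
$$
We apply Theorem 1 with this $\varphi$ and $K=W$. By (10), $\Lambda$ can be taken polynomial in $N,M,1/\eta$, and so can $k$.

*Step 1: the reference distribution.* Let $\mathcal L$ be the uniform probability distribution on $[-1,1]^n$, and let $Z=\mathcal L(e^{-W\psi})$. Since $\varphi_0-\varphi(t)\le t^2/(2\eta)$, we have $\psi\le\eta$ on $[-\rho,\rho]^n$. Also $n\log(1/\rho)\le W\eta$. Hence $-2W\eta\le\log Z\le0$. The identity
$$D(\nu|\mu)=D(\nu|\mathcal L)+W\nu(\psi)+\log Z$$
now gives
$$
D(\nu|\mu)\ge W\big(\nu(\psi)-2\eta\big)\ \text{ for all }\nu,\qquad D(\nu_0|\mu)\le2W\eta. \tag{12}
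$$
Moreover $\nu_0(H)\ge U(0)-MN\rho=U(0)-\eta$.

Suppose that $f:[0,2]\to[0,1]$ is nonincreasing and that $\kappa(\tau/W)\ge Wf(\tau)$ for $\tau\in[\eta,2]$. Theorem 1 then yields
$$
\mathbb E\,U(\hat{\boldsymbol\theta})\ge\mathbb E\,H(\boldsymbol\theta_k)\ge U(0)-5\eta+\int_\eta^2f\ge U(0)-6\eta+\int_0^2f. \tag{13}
$$
If $\Gamma=0$, we take $f=0$ and the proof is complete. From now on $\Gamma>0$, and $u\in\Theta$ satisfies $q(u)=\Gamma$.

*Step 2: the stability inequality.* Let $\nu$ be stable at $T=\tau/W$, so that $F_T=W(H/\tau-\psi)$. Given $v\in\Theta$, let $X^r$ be the field with coordinates $v_i\varphi(\theta_i^r)$ in copy $r$ and zero in the other copies. We also regard it as a vector in $\mathbb R^N$. Then $\nabla^2H[X^r,X^r]\ge q(X^r)/R$. By (10) and $\lambda/R\le\eta$,
$$
\nabla^2\psi[X^r,X^r]\le\sum_iw_i\nabla^2\ell_i[X^r,X^r]+\lambda\sum_iw_i(\nabla\ell_i\cdot X^r)^2\le\frac1R\Big(\sum_iw_i\varphi(\theta_i^r)+\eta\Big).
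$$
The right side of (2) is at most $N\eta^{-2}+1\le W\eta/R$. Therefore
$$
\nu\big(q(X^r)\big)\le\tau\Big(\nu\Big(\sum_iw_i\varphi(\theta_i^r)\Big)+2\eta\Big).
$$

Now draw the state from $\nu$ and, independently, draw $r$ uniformly. Write $\mathsf E$ for the joint expectation. Put
$$\xi_i=\varphi_0-\varphi(\theta_i^r)\in[0,\varphi_0],\qquad y=\nu(\psi)+\eta .$$
The coordinates of $X^r$ are $v_i(\varphi_0-\xi_i)$. Averaging over $r$ and using (11), we obtain
$$
\mathsf E\,\xi_i=\nu(\ell_i)\le y\ \text{ for every }i,\qquad\mathsf E\,q(X^r)\le\tau(\varphi_0-y+3\eta). \tag{14}
$$
By (12), $D(\nu|\mu)\ge W(y-3\eta)$. It remains to bound $y$ from below.

*Step 3: convex criteria.* Let $d=\varphi_0-y$. If $d>0$, choose $v_i=d\,u_i/(\varphi_0-\mathsf E\xi_i)$. By (14) we have $v\in\Theta$, and $\mathsf EX^r=d\,u$. Jensen's inequality gives
$$d^2\,\Gamma\le\tau(d+3\eta).$$
This implies $d\le\tau/\Gamma+3\eta$, which also holds if $d\le0$. We may therefore take
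$$
f(\tau)=\Big(\varphi_0-6\eta-\frac\tau\Gamma\Big)_+ .
$$
Since $\Gamma\le2$,
$$
\int_0^2f=\frac\Gamma2\Big(\sqrt{2/\pi}-7\eta\Big)^2\ge\frac\Gamma\pi-C\eta .
$$
With (13), this proves (a). For a positive semidefinite form, $U(0)=0$ and $\Gamma=2\max U$.

*Step 4: quadratic criteria.* Grothendieck's inequality states that
$$\Big|\sum_{i,j}A_{ij}\langle g_i,g_j'\rangle\Big|\le K_G\|A\|$$
for all vectors $g_i,g_j'$ in the unit ball of a real Hilbert space, with $K_G<2$ [19]. We apply it to the random variables $u_i\xi_i$, whose second moments are at most $\varphi_0y$. With $v=u$,
$$
\mathsf E\,q(X^r)=\varphi_0^2\Gamma-2\varphi_0\sum_{i,j}A_{ij}u_iu_j\,\mathsf E\xi_j+\sum_{i,j}A_{ij}u_iu_j\,\mathsf E\xi_i\xi_j\ \ge\ \varphi_0^2\Gamma-4\varphi_0\,y\,\|A\| .
$$
Since $y\ge\eta$ and $\varphi_0\ge2/3$, (14) bounds the left side above by $\tau\varphi_0(1+3\eta)$. We may therefore take
$$
f(\tau)=\Big(\frac{\varphi_0\Gamma-(1+3\eta)\tau}{4\|A\|}-3\eta\Big)_+ .
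$$
Using $\Gamma\le\|A\|\le2$, we find
$$
\int_0^2f\ge\frac{\varphi_0^2\,\Gamma^2}{8(1+3\eta)\|A\|}-6\eta\ge\frac{\Gamma^2}{4\pi\|A\|}-C\eta .
$$
With (13), this proves (b). $\square$
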